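# GLOBALLY OPTIMAL CONTROL WITH BOOTSTRAPPED VALUE GRADIENT LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fairbank, Prokhorov and Alonso proved that value-gradient learning, VGL(λ), converges under a greedy policy when λ = 1, provided that the policy stays smooth. Their guarantee is local, and it leaves open the bootstrapped case λ < 1, which includes Dual Heuristic Programming (DHP). We prove convergence to within any prescribed distance of the *globally* optimal reward for *every* λ ∈ [0, 1]. The critic is built from splines, and its weights are projected onto a polytope on which the greedy policy is always smooth. The control problem has a finite horizon and may be nonlinear, non-concave and noise-free, with a discontinuous optimal policy. Each update uses one greedy trajectory from a random start state, with no exploratory actions. The critic need not be able to represent the optimal value-gradient.

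## 1 INTRODUCTION

Adaptive Dynamic Programming (ADP) seeks feedback policies that earn a large total reward. An agent observes a state $x_t$, takes an action $a_t$, collects a reward and moves to a new state. In critic learning, the agent keeps an approximation to the value of each state, and acts greedily on it. We consider smooth, known models with optional additive noise.

A greedy action responds to the gradient of the critic. DHP [20] learns this gradient directly, and VGL(λ) [12] adds a bootstrapping parameter, with DHP as the case λ = 0. Fairbank, Prokhorov and Alonso [12, 11] showed that VGL(1), with a particular weighting matrix $\Omega_t$, is backpropagation through time (BPTT) applied to the greedy policy. It therefore has the convergence properties of gradient ascent.

That result has three limitations. It does not apply when λ < 1. It assumes that the greedy policy remains differentiable during learning. Finally, a stationary point can be far from optimal, even when the value-gradient has been learned exactly along every trajectory.

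We remove all three limitations for a specific critic architecture. Theorem 1 states that, for each $\epsilon>0$, a sufficiently fine spline critic trained by projected VGL(λ) reaches and keeps an expected reward within $\epsilon$ of the global optimum. This holds for all λ and all admissible initial weights. For a fixed problem, the numbers of weights and trajectories are polynomial in $1/\epsilon$, although the degree is very large. Corollary 1 extends the convergence to vector actions that enter the model and reward nonlinearly.

The proof does not use monotonic improvement of the reward. A smooth greedy policy has to sweep through the states that a discontinuous policy would jump over, and $\Omega_t$ compensates for how rarely it visits them. The constraint then leads the critic to an envelope of the optimal value function, which has the same one-step maximum as the value function itself. We prove this with a Lyapunov function that works for all the state distributions that can arise during learning.

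Unlike the theorem of [12], ours does not allow an arbitrary function approximator. Some restriction is needed, since DHP can diverge with a linear critic and the $\Omega_t$ of [12]; see [10]. For arbitrary smooth critics we prove a bound on the global loss of reward in terms of the value-gradient error (Proposition 1).

Other results in this area rest on different hypotheses. An exactly learned value-gradient makes a trajectory locally extremal [9]. Value iteration converges when each iterate is computed exactly over the state space [1]. Exact policy iteration on value-gradients converges for strictly convex running costs and a sufficiently large discount rate [2]. The global optimality theorem of Bhandari and Russo [4] requires a single-period problem without suboptimal stationary points. Policy-gradient methods in function space have been analysed for continuous-time stochastic control [17, 21].

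The closest method to ours is the projected slope learning of Powell, Ruszczyński and Topaloglu [16]. Nascimento and Powell [15] proved that a method of this kind finds optimal policies by pure exploitation in concave storage problems with a scalar resource. The idea of projecting learned slopes onto a monotone set comes from that line of work. There, the true slopes satisfy the constraint. Here they generally violate it, and the main task is to show that this does no harm.

Section 2 defines the problem and the algorithm. Section 3 proves convergence and discusses $\Omega_t$. Section 4 shows what can go wrong without the constraint, and section 5 concludes.

## 2 THE PROJECTED VALUE GRADIENT LEARNING ALGORITHM

### 2.1 Preliminary Definitions

**Control problem:** The state space is the torus $X=\mathbb R^n/\mathbb Z^n$. For $t=0,\dots,F-1$,

$$z_t=\phi_t(x_t),\qquad y_t=z_t+a_tb_t,\qquad x_{t+1}=y_t+\xi_t,\qquad r_t=q_t(x_t)-c_t(a_t), \tag{1}$$

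and there is a final reward $q_F(x_F)$. The action $a_t$ is a scalar, and $b_t$ is one of the coordinate vectors $e_1,\dots,e_n$. A discount factor can be absorbed into $q_t$ and $c_t$. We assume the following.

- The functions $q_t$ and $\phi_t:X\to X$ are $C^2$, and the Jacobian $D\phi_t$ is nowhere singular.
- Each $c_t$ is $C^3$ on an open interval of allowed actions, with $c_t''>0$ and with $c_t'$ mapping onto $\mathbb R$. Quadratic costs qualify, as do the saturating costs of [8, 12].
- The start state has a positive Lipschitz density. The variables $x_0,\xi_0,\dots,\xi_{F-1}$ are independent. The noise laws are arbitrary, and $\xi_t=0$ is allowed.

**Optimal value functions:** Put $V_F=q_F$ and

$$W_t(y)=\mathbb E\,V_{t+1}(y+\xi_t),\qquad U_t(z)=\max_a\,[W_t(z+ab_t)-c_t(a)],\qquad V_t=q_t+U_t\circ\phi_t. \tag{2}$$

The optimal expected total reward is $R^*=\mathbb E\,V_0(x_0)$. Let $\pi_t^*(z)$ be the largest maximiser in equation 2.

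A periodic function $W$ is *$K$-semiconvex* if $W(y)+K|y|^2/2$ is convex on $\mathbb R^n$. Averages and suprema of translates preserve Lipschitz and semiconvexity constants. A Lipschitz semiconvex function composed with a $C^2$ map of $X$ is again Lipschitz and semiconvex. By induction we can therefore fix $L,K>0$ such that every $W_t$ and $U_t$ is $L$-Lipschitz and $K$-semiconvex. A suitable $L$ follows from $\operatorname{Lip}V_t\le\operatorname{Lip}q_t+\operatorname{Lip}\phi_t\operatorname{Lip}V_{t+1}$.

The maximisers in equation 2 lie in the compact interval $J_t=\{a:|c_t'(a)|\le L\}$. Fix $\mu>0$ with $c_t''\ge\mu$ on each $J_t$.

The distribution $D^2W_t+KI$ is a positive semi-definite measure whose trace has mass $nK$. Hence $\nabla W_t$ has bounded variation, and

$$\|\nabla W_t(\cdot+\zeta)-\nabla W_t\|_1\le C|\zeta|. \tag{3}$$

**Notation:** Throughout, $C$ denotes a constant that depends only on the problem and on $L$, and may change between occurrences. Unmarked integrals and $L^p$ norms use Lebesgue measure on $X$. We omit the subscript $t$ when one time step is being considered.

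**Spline basis:** Each time step has a *resolution* $\sigma=\sigma_t\le1/2$, with $1/\sigma$ an integer, and a grid of spacing $h=\sigma^6$. Let $B_j$ be the periodic tensor-product cubic B-spline centred at grid point $j$, and write $B[\theta]=\sum_j\theta_jB_j$. We use these standard facts [7].

- The $B_j$ are non-negative and $C^2$, sum to one, and have integral $h^n$.
- $B_j$ vanishes beyond distance $Ch$ from $j$. Its first and second derivatives are bounded by $C/h$ and $C/h^2$.
- $\partial_iB[\theta](y)$ is a convex combination of the quotients $(\theta_{j+he_i}-\theta_j)/h$.
- $h^n|\theta|^2/C\le\|B[\theta]\|_2^2\le h^n|\theta|^2$.

**Critic:** Each time step has its own vector-valued, or "DHP-style", critic $\widetilde G=\widetilde G_t$, evaluated at $y_t$. Its components are

$$b\cdot\widetilde G=c'(N),\quad\text{where }N=B[\theta];\qquad\qquad \widetilde G^i=B[\theta^i]\quad\text{for }e_i\ne b. \tag{4}$$

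For a quadratic action cost this critic is linear in its weights. We will see that $N(y)$ is the greedy action that *arrives* at $y$, much as in the endogenous grid method [5].

**Admissible weights:** The vector $w$ of all the weights is *admissible* if, at each time step and for all $i,j$,

$$\theta_j\in J,\qquad |\theta_{j+he_i}-\theta_j|\le h\sigma^{-2},\qquad \theta_{j+hb}-\theta_j\le h(1-\sigma), \tag{5}$$

and all the remaining weights $\theta^i_j$ lie in $[-L,L]$. These conditions define a non-empty compact convex polytope. Let $\Pi$ be Euclidean projection onto it. Admissible weights satisfy

$$N\in J,\qquad|\partial_iN|\le\sigma^{-2},\qquad\partial_bN\le1-\sigma,\qquad|D^2N|\le Ch^{-2}. \tag{6}$$

**Greedy policy:** The approximate Q function is determined, up to a term independent of the action, by

$$\frac{\partial\widetilde Q}{\partial a}(z,a)=-c'(a)+b\cdot\widetilde G(z+ab). \tag{7}$$

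The greedy action $\pi(z)$ is its global maximiser. Write $T(z)=z+\pi(z)b$, and let $R(w)$ be the expected total reward of the greedy policy.

### 2.2 VGL(λ) Algorithm

The targets of [12, eq. 7.3], written out for model 1, are $G'_F=\nabla q_F(x_F)$ and

$$G'_t=\nabla q_t(x_t)+D\phi_t(x_t)^{\mathsf T}\Big[-c_t'(a_t)\nabla\pi_t(z_t)+DT_t(z_t)^{\mathsf T}\big(\lambda G'_{t+1}+(1-\lambda)\widetilde G_t(y_t)\big)\Big]. \tag{8}$$

The update direction is

$$\Delta w=\sum_{t=0}^{F-1}\frac{\partial\widetilde G_t}{\partial w}(y_t)\,\Omega_t\big(G'_{t+1}-\widetilde G_t(y_t)\big),\qquad\Omega_t=\omega_tI,\qquad\omega_t=-\Big(\frac{\partial^2\widetilde Q_t}{\partial a^2}(z_t,a_t)\Big)^{-1}. \tag{9}$$

The matrix $\partial\widetilde G_t/\partial w$ has one row per weight. Our $\widetilde G_t$ and $\Omega_t$ carry the index $t+1$ in [12]. The weighting matrix derived there is $\omega_tb_tb_t^{\mathsf T}$, and we have completed it to full rank.

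**Algorithm 1**

```
Projected VGL(λ) algorithm {
  choose any admissible w_0
  for k = 0, 1, 2, ...
      draw a fresh start state and fresh noise
      run one greedy trajectory using w_k
      compute the targets backwards by equation 8
      compute Δw by equation 9
      w_{k+1} ← Π(w_k + α Δw)
  end for
}
```

## 3 A GLOBAL CONVERGENCE PROOF FOR VGL(λ) FOR NON-CONCAVE CONTROL

We begin with the greedy policy and identify the function that the critic learns. We then show that one time step learns this function once its targets are accurate, and that doing so makes the targets of the preceding step accurate. The theorem follows by backward induction.

### 3.1 Using a Greedy Policy with an Admissible Critic

**Lemma 1** *For admissible weights, $Z(y)=y-N(y)b$ is a $C^2$ diffeomorphism of $X$, with Jacobian determinant $1-\partial_bN\ge\sigma$. The greedy action is unique, $T=Z^{-1}$, and $\pi=N\circ T$. With right-hand sides evaluated at $T(z)$,*

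$$\nabla\pi(z)=\frac{\nabla N}{1-\partial_bN},\qquad\omega=\frac1{c''(N)(1-\partial_bN)}.$$

*If $z_t$ has density $\rho$, then for every bounded measurable $\psi$,*

$$\mathbb E[\omega_t\psi(y_t)]=\int\frac{\rho(Z(y))}{c''(N(y))}\,\psi(y)\,dy. \tag{10}$$

**Proof:** By equations 4 and 7, $\partial\widetilde Q/\partial a$ has the sign of $N(z+ab)-a$. This function of $a$ has derivative at most $-\sigma$. It therefore has exactly one zero, which lies in $J$ and is the global maximiser. Solving $a=N(z+ab)$ is equivalent to solving $Z(y)=z$, so $Z$ is bijective with inverse $T$. The inverse function theorem and differentiation give the smoothness and the two formulae. Finally, $y_t$ has density $\rho(Z)(1-\partial_bN)$, which gives equation 10. ■

For $\kappa\ge1$, call a density $\rho$ *$\kappa$-regular* if $1/\kappa\le\rho\le\kappa$ and $\log\rho$ is $\kappa$-Lipschitz. Let $\rho_t$ be the density of $z_t$.

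**Lemma 2** *The density $\rho_0$ is $C$-regular. If the weights are admissible and $\rho_t$ is $\kappa$-regular, then $\rho_{t+1}$ is $C\kappa\sigma_t^{-13}$-regular.*

**Proof:** By equation 6, the density of $y_t$ lies between $\sigma/\kappa$ and $2\kappa\sigma^{-2}$. Its logarithm has Lipschitz constant at most $C\kappa\sigma^{-2}+C\sigma^{-1}h^{-2}$. Adding independent noise averages translates of this density, which preserves all three bounds.

Each $\phi_t$ is a finite covering map. It sends a density $p$ to $z\mapsto\sum_{\phi_t(x)=z}p(x)/|\det D\phi_t(x)|$, which increases the regularity constant by at most a factor $C$. This proves both statements. ■

### 3.2 The Envelope of the Optimal Value Function

An admissible critic generally cannot approximate $\partial_bW$, however fine its grid, because of the last constraint in equation 5. We compare it instead with the envelope

$$\widehat W(y)=\min_a\,[U(y-ab)+c(a)],\qquad H=\widehat W-W. \tag{11}$$

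This is a double $c$-transform [19], and is a form of Myerson's ironing [14]. The minimisers lie in $J$, the function $\widehat W$ is $L$-Lipschitz, and $H\ge0$.

Below, a *line* is always parallel to $b$, and has real coordinate $v$. We use Danskin's theorem [6]: if $g(u,v)$ and $\partial_ug$ are continuous and $v$ ranges over a compact set, then the right and left derivatives of $\max_vg(u,v)$ are, respectively, the largest and smallest values of $\partial_ug$ over the maximisers.

**Lemma 3** *The minimiser $N^*(y)$ in equation 11 is unique, and has these properties.*

1. *$\partial_b\widehat W=c'(N^*)$.*
2. *On each line, $v-N^*(v)$ is non-decreasing and $C$-Lipschitz. It is constant on every interval where $H>0$.*
3. *If $a$ is optimal at $z$, then $N^*(z+ab)=a$ and $H(z+ab)=0$.*
4. *$|N^*(y)-N^*(y')|\le C|y-y'|^{1/2}$ for all $y,y'\in X$.*

**Proof:** On a line, $U(u)=\max_v[W(v)-c(v-u)]$. Let $v^-(u)\le v^+(u)$ be the extreme maximisers.

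Take $u<u'$, with maximisers $v,v'$ and actions $a=v-u$, $a'=v'-u'$. If $v'<v$, strict convexity gives $c(v'-u)+c(v-u')<c(a)+c(a')$, so exchanging the two maximisers would increase the sum of the two objectives. Hence $v\le v'$.

At $v$, the function $W$ is touched from above by a smooth function of slope $c'(a)$. By semiconvexity, $W$ has that derivative at $v$, and likewise has derivative $c'(a')$ at $v'$. Semiconvexity then gives $c'(a)-c'(a')\le K(v'-v)$. Thus $a-a'\le(K/\mu)(v'-v)$, and

$$u'-u\le(1+K/\mu)(v'-v). \tag{12}$$

The intervals $[v^-(u),v^+(u)]$ are therefore disjoint and ordered. By Danskin's theorem,

$$U'_\pm(u)=c'(v^\pm(u)-u). \tag{13}$$

If $u$ minimises $U(u)+c(v-u)$, then $U'_-(u)\le c'(v-u)\le U'_+(u)$, so $v\in[v^-(u),v^+(u)]$. The minimiser $u^*(v)=v-N^*(v)$ is thus the unique $u$ whose interval contains $v$. By equation 12, $u^*$ is non-decreasing and $(1+K/\mu)$-Lipschitz. Danskin's theorem now gives property 1.

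If $v$ is a maximiser for $u$, then $u^*(v)=u$ and $\widehat W(v)=U(u)+c(v-u)=W(v)$. This is property 3. A point with $H>0$ must consequently be interior to its interval, so $u^*$ is constant near it. This completes property 2.

By properties 1 and 2, $\partial_b\widehat W$ is $C$-Lipschitz along each line. It is therefore within $C\ell$ of $(\widehat W(y+\ell b)-\widehat W(y))/\ell$, for any $\ell>0$. Comparing these quotients at $y$ and $y'$ gives

$$\mu|N^*(y)-N^*(y')|\le C\ell+2L|y-y'|/\ell.$$

Taking $\ell=|y-y'|^{1/2}$ proves property 4. ■

The next lemma is the central step. It shows that the true value-gradient pulls the critic towards the envelope.

**Lemma 4** *Let $N$ be admissible, let $\rho$ be any $\kappa$-regular density, and put $d=N^*-N$. Then*

$$\int\rho(Z)\,\big(\partial_bW-c'(N)\big)\sinh(\kappa d)\,dy\ \ge\ \frac\mu{\kappa^2}\int\big(\cosh(\kappa d)-1\big)\,dy.$$

**Proof:** Almost everywhere,

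$$\partial_bW-c'(N)=\big(c'(N^*)-c'(N)\big)-\partial_bH.$$

The first term contributes at least the stated right-hand side, since $\rho\ge1/\kappa$, $c''\ge\mu$ and $s\sinh s\ge\cosh s-1$. We show that the second term contributes a non-negative amount on every line.

On a line, $H$ is periodic and has a zero, by Lemma 3. Consider one period starting at a zero. We have $\partial_bH=0$ almost everywhere on $\{H=0\}$. The rest of the period is a union of open intervals on which $H>0$ and at whose ends $H=0$.

On such an interval, $v-N^*(v)$ is a constant $u_0$. Put $u(v)=v-N(v)$, the coordinate of $Z$. This is increasing, and $d=u(v)-u_0$. Almost everywhere,

$$\frac{d}{du}\big[\rho(u)\sinh\kappa(u-u_0)\big]\ge\kappa\rho(u)\big[\cosh\kappa(u-u_0)-|\sinh\kappa(u-u_0)|\big]\ge0.$$

Hence $\chi=\rho(Z)\sinh(\kappa d)$ is Lipschitz and non-decreasing on the interval. Integrating by parts there gives $-\int H'\chi\,dv=\int H\chi'\,dv\ge0$. Summing over intervals and integrating over lines completes the proof. ■

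### 3.3 Learning at a Single Time Step

Lemma 4 suggests measuring the error by a sum of hyperbolic cosines. The projection cannot increase such a sum. The corresponding property of isotonic regression is classical [18].

**Lemma 5** *Let $\theta^\circ$ satisfy equation 5, and put $\Lambda(\theta)=h^n\sum_j\cosh\kappa(\theta^\circ_j-\theta_j)$. If $\bar\theta$ is the Euclidean projection of any vector $\theta$ onto the set defined by equation 5, then $\Lambda(\bar\theta)\le\Lambda(\theta)$.*

**Proof:** Put $s_j=\sinh\kappa(\theta^\circ_j-\bar\theta_j)$. By the mean value theorem, $s_j$ is a positive multiple of $\theta^\circ_j-\bar\theta_j$, and $s_j-s_l$ is a positive multiple of $(\theta^\circ_j-\theta^\circ_l)-(\bar\theta_j-\bar\theta_l)$.

For small $\eta>0$, each constrained quantity at $\bar\theta+\eta s$ therefore lies between its values at $\bar\theta$ and $\theta^\circ$. So $\bar\theta+\eta s$ is feasible, and the projection inequality gives $s\cdot(\theta-\bar\theta)\le0$. By convexity,

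$$\Lambda(\theta)\ge\Lambda(\bar\theta)-\kappa h^ns\cdot(\theta-\bar\theta)\ge\Lambda(\bar\theta).\qquad■$$

**Target error and critic error:** For given weights, let $\overline G_t(y)$ be the expected value of $G'_{t+1}$ when the trajectory continues from $y_t=y$. For a vector field $E$, let $\|E\|_*$ be the supremum of $\int\psi\cdot E$ over vector fields $\psi$ that are bounded by 1 and 1-Lipschitz. Define

$$\tau_t=\|\overline G_t-\nabla W_t\|_*,\qquad\varepsilon_t=\|N_t-N_t^*\|_1+\sigma_t^{-2}\sum_{e_i\ne b_t}\|\widetilde G^i_t-\partial_iW_t\|_1. \tag{14}$$

We use a weak norm for the targets because, when λ > 0, they can have large spikes where the policy changes quickly.

**Lemma 6** *Fix $t$, let $\sigma$ be sufficiently small, and let $1\le\kappa\le1/\sigma$. Suppose that in Algorithm 1:*

- *$\rho_t$ is $\kappa$-regular at every iteration;*
- *$|\Delta w|\le M$ always, where $M\ge1$ and $\alpha M^2\le h^{n+1}$;*
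- *$\mathbb E\,\tau_t(w_k)\le h^{n+2}$ for all $k\ge k_0$.*

*Then $\mathbb E\,\varepsilon_t(w_k)\le C\kappa^2\sqrt\sigma$ for all $k\ge k_0+1/(\alpha h^{n+1})$.*

**Proof:** *Step 1: comparison weights.* Average $N^*$ against a smooth non-negative kernel of radius $\sigma^2$. By Lemma 3, the result $N^{\rm s}$ takes values in $J$ and satisfies

$$\partial_bN^{\rm s}\le1,\qquad|N^{\rm s}-N^*|\le C\sigma,\qquad|\nabla N^{\rm s}|\le C/\sigma\le\sigma^{-2}.$$

Fix $a^\circ\in J$. The weights $\theta^\circ_j=(1-\sigma)N^{\rm s}(j)+\sigma a^\circ$ then satisfy equation 5. Define $\Lambda$ as in Lemma 5, and put $\Psi=\log\Lambda$.

For admissible weights, $0\le\Psi\le C\kappa$. For arbitrary weights, the Hessian of $\Psi$ is at most $\kappa^2I$, since it is at most $\nabla^2\Lambda/\Lambda$. Lemma 5 and Taylor's theorem give

$$\Psi_{k+1}\le\Psi_k+\alpha\nabla\Psi\cdot\Delta\theta+\tfrac12\kappa^2\alpha^2M^2. \tag{15}$$

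*Step 2: the mean update.* Put $d_j=\theta^\circ_j-\theta_j$ and $s=\sum_j\sinh(\kappa d_j)B_j$. Since $\partial\widetilde G/\partial\theta_j=c''(N)B_jb^{\mathsf T}$, equation 10 gives

$$-\nabla\Psi\cdot\mathbb E[\Delta\theta\mid w_k]=\frac{\kappa h^n}\Lambda\int\rho(Z)\,s\,\big(b\cdot\overline G-c'(N)\big)\,dy. \tag{16}$$

Let $d=N^*-N$. Whenever $B_j(y)>0$, we have $|d_j-d(y)|\le C\sigma+Ch\sigma^{-2}\le C\sigma$. Because $\kappa\sigma\le1$, replacing $d_j$ by $d(y)$ changes each of $\sinh\kappa d_j$ and $\cosh\kappa d_j$ by at most $C\kappa\sigma\cosh\kappa d_j$. Multiplying by $B_j$, summing and integrating gives

$$\|s-\sinh\kappa d\|_1\le C\kappa\sigma\Lambda,\qquad\Big|\Lambda-\int\cosh\kappa d\,\Big|\le C\kappa\sigma\Lambda.$$

Since $\rho\le\kappa$ and $|\partial_bW-c'(N)|\le2L$, Lemma 4 yields

$$\int\rho(Z)\,s\,\big(\partial_bW-c'(N)\big)\,dy\ge\frac\mu{\kappa^2}(\Lambda-1)-C\kappa^2\sigma\Lambda.$$

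Each $|\sinh\kappa d_j|$ is at most $h^{-n}\Lambda$. The supremum and Lipschitz constant of $\rho(Z)s$ are therefore at most $C\kappa^2h^{-n-1}\Lambda$. Replacing $\partial_bW$ by $b\cdot\overline G$ changes the last integral by at most this amount times $\tau_t$. Equation 16 is thus at least

$$h^n\Big[\frac\mu\kappa(1-e^{-\Psi})-C\kappa^3\sigma-C\kappa^3h^{-n-1}\tau_t\Big].$$

*Step 3: contraction.* We have $1-e^{-\Psi}\ge\Psi/(1+\Psi)\ge\Psi/(C\kappa)$. Taking expectations in equation 15 gives, for $k\ge k_0$,

$$\mathbb E\Psi_{k+1}\le\Big(1-\frac{\alpha h^n}{C\kappa^2}\Big)\mathbb E\Psi_k+C\alpha h^n\kappa^3\sigma.$$

For $k\ge k_0+1/(\alpha h^{n+1})$, it follows that

$$\mathbb E\Psi_k\le C\kappa e^{-1/(C\kappa^2h)}+C\kappa^5\sigma\le C\kappa^5\sigma.$$

Let $\bar d=h^n\sum_j|d_j|$, which is at most $C$. Jensen's inequality gives $\log\cosh(\kappa\bar d)\le\Psi$. Since $\log\cosh u\ge u^2/(2+2u)$ for $u\ge0$, we obtain $\bar d^{\,2}\le C\Psi/\kappa$. Also $\|d\|_1\le\bar d+C\sigma$. Hence $\mathbb E\|N-N^*\|_1\le C\kappa^2\sqrt\sigma$.

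*Step 4: the other components.* For $e_i\ne b$, use the comparison weights $\vartheta_j=h^{-n}\int B_j\,\partial_iW$, which lie in $[-L,L]$. By equation 3,

$$\|B[\vartheta]-\partial_iW\|_1\le h^{-n}\int_{|\zeta|\le Ch}\|\partial_iW(\cdot+\zeta)-\partial_iW\|_1\,d\zeta\le Ch.$$

Put $\Phi=h^n|\vartheta-\theta^i|^2$, $g=B[\vartheta-\theta^i]$ and $\beta=\rho(Z)/c''(N)$. Clipping the weights to $[-L,L]$ cannot increase $\Phi$, so equation 10 gives

$$\mathbb E[\Phi_{k+1}\mid w_k]\le\Phi_k-2\alpha h^n\int\beta g\,\Big[g+(\partial_iW-B[\vartheta])+(\overline G^i-\partial_iW)\Big]dy+\alpha^2h^nM^2.$$

We have $1/(C\kappa)\le\beta\le C\kappa$, $|g|\le2L$ and $\operatorname{Lip}(\beta g)\le C\kappa^2/h$. The integral is therefore at least $\Phi_k/(C\kappa)-C\kappa h-C\kappa^2\tau_t/h$. For $k\ge k_0$ this gives

$$\mathbb E\Phi_{k+1}\le\Big(1-\frac{\alpha h^n}{C\kappa}\Big)\mathbb E\Phi_k+C\alpha h^n\kappa^2h.$$

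Since $\Phi\le4L^2$, we get $\mathbb E\Phi_k\le C\kappa^3h$ for the stated $k$. Thus $\mathbb E\|\widetilde G^i-\partial_iW\|_1\le C\kappa^{3/2}\sigma^3$, which is sufficient in equation 14. ■

### 3.4 Passing the Error Backwards

Define the loss of the greedy action by

$$\delta_t(z)=U_t(z)-W_t(T_t(z))+c_t(\pi_t(z))\ge0.$$

By equation 2, $\delta_t(z_t)=V_t(x_t)-r_t-\mathbb E[V_{t+1}(x_{t+1})\mid x_t]$. Summing gives the usual performance-difference identity [13],

$$R^*-R(w)=\sum_t\int\rho_t\,\delta_t. \tag{17}$$

**Lemma 7** *For all admissible weights and all $\lambda\in[0,1]$, we have $\|\delta_t\|_1\le C\varepsilon_t$ and $\tau_{F-1}=0$. For $1\le t\le F-1$,*

$$\tau_{t-1}\le C\big(\varepsilon_t+\sqrt{\varepsilon_t}+h_t^{-2}\tau_t\big).$$

**Proof:** The equality $\tau_{F-1}=0$ follows from $G'_F=\nabla q_F(x_F)$.

*Step 1: the loss.* The functions $N(z+ab)-a$ and $N^*(z+ab)-a$ are non-increasing in $a$, and vanish at $\pi(z)$ and $\pi^*(z)$ respectively. So if $a$ lies between $\pi(z)$ and $\pi^*(z)$, it also lies between $N(z+ab)$ and $N^*(z+ab)$. The map $(z,a)\mapsto(z+ab,a)$ preserves measure, and therefore

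$$\|\pi-\pi^*\|_1\le\|N-N^*\|_1\le\varepsilon_t. \tag{18}$$

Since $\delta\le2L|\pi-\pi^*|$, the first claim follows.

*Step 2: decomposing the target.* By equation 8, $\mathbb E[G'_t\mid x_t=x]=\nabla q(x)+D\phi(x)^{\mathsf T}Y(\phi(x))$, where

$$Y=-c'(\pi)\nabla\pi+DT^{\mathsf T}\big(\lambda\overline G+(1-\lambda)\widetilde G\big)\circ T.$$

Almost everywhere, $\nabla V_t$ has the same form with $\nabla U$ in place of $Y$. Hence $\overline G_{t-1}-\nabla W_{t-1}$ is an average of translates of $D\phi^{\mathsf T}(Y-\nabla U)\circ\phi$.

Averaging translates does not increase $\|\cdot\|_*$. The substitution $z=\phi(x)$ turns a test field $\psi$ into $\sum_{\phi(x)=z}D\phi(x)\psi(x)/|\det D\phi(x)|$, whose supremum and Lipschitz constant are at most $C$. Thus $\tau_{t-1}\le C\|Y-\nabla U\|_*$.

Now $DT=I+b\nabla\pi^{\mathsf T}$ and $b\cdot\widetilde G\circ T=c'(\pi)$. Using these identities and differentiating the definition of $\delta$, we find, almost everywhere,

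$$Y-\nabla U=-\lambda\nabla\delta+\lambda\,DT^{\mathsf T}(\overline G-\nabla W)\circ T+(1-\lambda)(\widetilde G\circ T-\nabla U). \tag{19}$$

*Step 3: the first two terms.* Integration by parts gives $\|\nabla\delta\|_*\le n\|\delta\|_1\le C\varepsilon_t$.

In the second term, substitute $z=Z(y)$. A test field $\psi$ becomes

$$\det(DZ)\,(DZ)^{-1}\psi(Z)=\big[(1-\partial_bN)I+b\nabla N^{\mathsf T}\big]\psi(Z).$$

By equation 6, its supremum and Lipschitz constant are at most $Ch^{-2}$. The second term therefore has norm at most $Ch^{-2}\tau_t$.

*Step 4: the bootstrapped term.* We bound the last term of equation 19 in $L^1$, which dominates $\|\cdot\|_*$. By equation 13, the component of $\widetilde G\circ T-\nabla U$ along $b$ is $c'(\pi)-c'(\pi^*)$ almost everywhere. Its norm is at most $C\varepsilon_t$, by equation 18.

For any other component, $\det DZ\le2\sigma^{-2}$ gives $\|(\widetilde G^i-\partial_iW)\circ T\|_1\le2\varepsilon_t$. It remains to compare $\partial_iW\circ T$ with $\partial_iU$.

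The action $\pi(z)$ is also available at $z+\zeta$. By semiconvexity of $W$, for almost every $z$ and every $\zeta$,

$$U(z+\zeta)\ge U(z)-\delta(z)+\nabla W(T(z))\cdot\zeta-K|\zeta|^2/2.$$

The same inequality holds with $\nabla U(z)$ in place of $\nabla W(T(z))$, since $U$ is semiconvex and $\delta\ge0$. Taking $\zeta=\pm\ell e_i$ in both inequalities gives

$$|\partial_iW(T(z))-\partial_iU(z)|\le\frac{U(z+\ell e_i)+U(z-\ell e_i)-2U(z)+2\delta(z)}\ell+K\ell.$$

The second difference of $U$ integrates to zero over $X$. Integrating and minimising over $\ell>0$ gives $\|\partial_iW\circ T-\partial_iU\|_1\le C\|\delta\|_1^{1/2}\le C\sqrt{\varepsilon_t}$. Adding the bounds completes the proof. ■

### 3.5 Convergence for Every λ

**Theorem 1** *For each problem satisfying the assumptions of section 2.1 there are constants $C,\bar\sigma>0$ with the following property. Put $p=48n+104$, choose resolutions with*

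$$\sigma_0\le\bar\sigma,\qquad\sigma_{t+1}\le\sigma_t^{\,p},$$

*and write $\sigma_*=\sigma_{F-1}$. For every $\lambda\in[0,1]$, every learning rate $0<\alpha\le\sigma_*^{6n+22}$ and every admissible $w_0$, Algorithm 1 satisfies*

$$\mathbb E\big[R^*-R(w_k)\big]\le C\sigma_0^{1/8}\qquad\text{for all }k\ge F\big\lceil\alpha^{-1}\sigma_*^{-6n-6}\big\rceil.$$

*For these $k$ the critic errors satisfy $\mathbb E\,\varepsilon_t(w_k)\le C\sigma_t^{1/4}$. The greedy policy is $C^2$ at every iteration.*

**Proof:** Smoothness follows from Lemma 1. We take $\bar\sigma$ small enough to absorb the constants below.

Put $\kappa_t=\sigma_t^{-1/8}$. Then $\rho_0$ is $\kappa_0$-regular, and $C\kappa_t\sigma_t^{-13}\le\sigma_t^{-14}\le\kappa_{t+1}$. By Lemma 2, each $\rho_t$ is $\kappa_t$-regular for all admissible weights.

Lemma 1 gives $\omega_t\le C/\sigma_t$ and $|\nabla\pi_t|\le C\sigma_t^{-3}$. Since $p\ge2$, we have $\prod_t\sigma_t\ge\sigma_*^2$. Equation 8 then gives $|G'_t|\le C\sigma_*^{-6}$, and equation 9 gives $|\Delta w|\le C\sigma_*^{-7}$. We may therefore take $M=\sigma_*^{-8}$, and then $\alpha M^2\le\sigma_*^{6n+6}\le h_t^{n+1}$ for every $t$.

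Let $k_*=\lceil\alpha^{-1}\sigma_*^{-6n-6}\rceil$. We prove by backward induction that

$$\mathbb E\,\tau_t(w_k)\le h_t^{n+2}\qquad\text{for all }k\ge(F-1-t)k_*.$$

This holds for $t=F-1$ by Lemma 7. If it holds for $t$, then Lemma 6 gives

$$\mathbb E\,\varepsilon_t(w_k)\le C\kappa_t^2\sqrt{\sigma_t}=C\sigma_t^{1/4}\qquad\text{for all }k\ge(F-t)k_*.$$

For these $k$, and $t\ge1$, Lemma 7 and Jensen's inequality give

$$\mathbb E\,\tau_{t-1}(w_k)\le C\big(\sigma_t^{1/8}+h_t^n\big)\le C\sigma_{t-1}^{6n+13}\le h_{t-1}^{n+2}.$$

This completes the induction. For $k\ge Fk_*$, equation 17 and Lemma 7 now give

$$\mathbb E[R^*-R(w_k)]\le C\sum_t\kappa_t\,\mathbb E\,\varepsilon_t(w_k)\le C\sigma_0^{1/8}.\qquad■$$

To reach accuracy $\epsilon$, take $\sigma_0$ of order $\epsilon^8$, and take equality in the conditions on $\sigma_{t+1}$ and $\alpha$. The numbers of weights and trajectories are then polynomial in $1/\epsilon$, of degree $O(np^{F-1})$.

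The proof uses only the conditional mean of $\Delta w$ and a bound on its size. It therefore also covers updates averaged over several trajectories, or in exact expectation. In particular, every fixed point $w$ of the projected mean update has $R^*-R(w)\le C\sigma_0^{1/8}$.

### 3.6 Convergence for General Models and Vector Actions

Consider a finite-horizon problem on $X$ with $x_{t+1}=f(x_t,u_t)+\xi_t$, reward $r(x_t,u_t)$ and actions $u_t\in[-1,1]^m$. Assume that $f$, $r$ and the final reward are $C^2$, and that $\partial f/\partial x$ is nowhere singular. Let the start state and noise be as in section 2.1. No linearity or concavity in $u$ is assumed.

**Corollary 1** *For every $\epsilon>0$, this problem has an augmented version of the form 1 on which Algorithm 1, with suitable resolutions and learning rate and with any $\lambda\in[0,1]$, produces controllers for the original problem whose expected loss is at most $\epsilon$ at all sufficiently late iterations.*

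**Proof:** Add to the state a register $s\in\mathbb R^m/\mathbb Z^m$, initially uniform and independent, which encodes the action by $u^i(s)=\sin2\pi s^i$. We use the standard device of choosing action components successively [3], and replace each time step by $m+1$ steps, each with action cost $\eta a^2/2$.

In step $i\le m$, the map $\phi$ is the identity, there is no state reward or noise, and the action shifts $s^i$. In the last step, the state reward is $r(x,u(s))$, the map is $\phi(x,s)=(f(x,u(s)),s)$, the action shifts $s^1$, and the noise is $(\xi_t,0)$. This map has Jacobian determinant $\det(\partial f/\partial x)\ne0$, so section 2.1 applies.

Any original policy can be imitated using shifts of size at most $1/2$, at an extra cost of at most $\eta mF/8$. Conversely, a policy for the augmented problem is a non-anticipating controller for the original one, where it earns at least as much reward. Choose $\eta>0$ with $\eta mF/8\le\epsilon/2$, and apply Theorem 1 with accuracy $\epsilon/2$. ■

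### 3.7 Notes on the $\Omega_t$ Matrix

The weights $\theta$, which determine the policy, receive the same update from $\omega_tI$ as from the matrix $\omega_tb_tb_t^{\mathsf T}$ of [12]. When λ = 1, the other weights do not enter the targets. The reward bound of Theorem 1 then holds with the original matrix, and the algorithm is projected BPTT by the equivalence of [12]. When λ < 1, the other components do enter the targets, which is why [12, section 7.3.4] calls for a matrix of full rank. Theorem 1 shows that $\omega_tI$ is a valid choice here.

Equation 10 explains the factor $\omega_t$. Where the policy approximates a jump, the density of $y_t$ contains the small factor $1-\partial_bN$, and $\omega_t$ cancels it exactly. This observation also applies to critics that are not splines.

**Proposition 1** *For a problem of the form 1, let $\widetilde G_t$ be any $C^1$ critics with $|b_t\cdot\widetilde G_t|\le L$. Suppose that at every state the greedy action is unique and has $\partial^2\widetilde Q/\partial a^2<0$. With targets computed at λ = 1, put*

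$$E_t=\mathbb E\Big[\omega_t\big(b_t\cdot(\overline G_t-\widetilde G_t)(y_t)\big)^2\Big].$$

*Then each $\min\rho_t$ is positive, and, with $C$ independent of the critics,*

$$R^*-R\le C\sum_t\sqrt{E_t/\min\rho_t}\,.$$

**Proof:** Put $N=(c')^{-1}(b\cdot\widetilde G)$. The greedy action lies in $J$. It is continuous by uniqueness, and $C^1$ by the implicit function theorem. So $T$ maps each line onto itself. Also $Z\circ T$ is the identity, and $1-\partial_bN>0$ on the image of $T$. Hence $T$ is a diffeomorphism, equation 10 holds, and each $\rho_t$ is positive and continuous.

Let $W_t^\pi(y)$ be the expected reward that the greedy policy collects after $y_t=y$. At λ = 1 we have $\overline G_t=\nabla W_t^\pi$. Put $Q_t^\pi(z,a)=W_t^\pi(z+ab_t)-c_t(a)$. Telescoping along optimal trajectories gives

$$R^*-R=\sum_t\mathbb E^*\big[Q_t^\pi(z_t,\pi_t^*(z_t))-Q_t^\pi(z_t,\pi_t(z_t))\big].$$

Since $\widetilde Q(z,\pi^*(z))\le\widetilde Q(z,\pi(z))$, each difference is at most $\int_J|b\cdot(\overline G-\widetilde G)(z+ab)|\,da$.

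Under the optimal policy, $z_t=y_t-N^*(y_t)b$, and this map is $C$-Lipschitz along each line, by Lemma 3. The optimal action therefore increases a density bound by at most a factor $C$, as do the noise and $\phi$. So each $z_t$ has density at most $C$ under that policy. The $t$th term is thus at most $C\|b\cdot(\overline G-\widetilde G)\|_1$. Equation 10 and the Cauchy–Schwarz inequality complete the proof. ■

Suppose such a critic is a neural network with a linear output layer. At a stationary point of VGL(1), the conditions on the output weights are the normal equations for minimising $\sum_tE_t$, with the trajectories, targets and $\omega_t$ held fixed. Proposition 1 then bounds the global loss in terms of the least-squares residual of the last hidden layer.

## 4 TWO-PEAK EXAMPLE

We give an example in which an unconstrained critic is trapped, although the start states cover the whole space.

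### 4.1 Problem Definition

Take $n=F=1$, with $\phi$ the identity, $q_0=0$, $c(a)=a^2/2$, no noise and a uniform start state. Let $q_1$ be any smooth periodic function with

$$q_1(y)=-\tfrac92y^2\quad\text{for }|y|\le\tfrac14,\qquad q_1(\tfrac12)=1.$$

Every start state can reach $y=1/2$ at cost at most $1/8$, so $R^*\ge7/8$. No optimal action leads to $|y|\le1/4$. For a continuous policy, $x\mapsto x+\pi(x)$ maps onto the circle, so every optimal policy is discontinuous.

### 4.2 Results with and without the Constraint

Let $\widetilde V$ be smooth and periodic, equal to $q_1$ on $|y|\le1/4$, and at most $-1/4$ elsewhere. Use its derivative as the critic. For $|x|<1/2$, the greedy action leads to $y=x/10$ and earns $-9x^2/20>-9/80$.

The critic equals its target at every visited state. The VGL update is therefore zero almost surely, for every λ and every $\Omega_t$, although $R^*-R\ge7/8$.

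This critic is also a local maximum of the reward. If $\widetilde V$ changes by less than $1/16$ in the supremum norm, all greedy actions still lead to $|y|\le1/4$, and the present policy is the best that does so. Likewise, no policy whose actions differ from the present ones by less than $1/5$ earns more.

The problem satisfies section 2.1. By Theorem 1, Algorithm 1 with a sufficiently fine critic and small learning rate comes within any chosen $\epsilon$ of $R^*$ in expectation, from every admissible initial weight vector.

## 5 CONCLUSIONS

We have proved that projected VGL(λ), including DHP, reaches a globally near-optimal policy in non-concave control problems while always acting greedily. Smoothness of the greedy policy was a hypothesis of the earlier convergence proof. Here it is enforced by linear constraints on the weights, and those constraints also remove the poor fixed points.

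The theorem requires a finite horizon, a periodic state space, a nonsingular drift, a positive start density and a separate spline critic for each time step. Its bounds are far too large to guide practice, since the grid must become much finer at each successive step. We have not shown that a common resolution suffices, or that a comparable result holds for neural critics with λ < 1.
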